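\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hh}{\tilde{h}}
\newcommand{\bg}{\boldsymbol{\gamma}}

\begin{document}

\title{An Elementary Proof of the Central Limit Theorem for Moment Estimators in the Heston Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the central limit theorem of Wu, Yang and Hu for the sample moments of Heston returns, together with its covariance matrix. It\^o's formula shows that the Poisson equation of the sampled model can be solved within the polynomials. Solving it twice gives the normal limit by a Taylor expansion, with no mixing property, ergodic theorem or earlier central limit theorem. The same solution gives all fifteen covariance entries in one formula, and corrects four errors in their printed form. The proof covers every initial variance and does not need the Feller condition.
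\end{abstract}
\emph{keywords}: stochastic volatility; Heston model; method of moments; Poisson equation.\\
MOS subject classification: 62F12; 62M05; 60F05.

\section{Introduction}

In a stochastic volatility (SV) model such as that of \citet{heston}, prices are observed but their variance is not. This makes the likelihood hard to evaluate and makes explicit moment estimators attractive. \citet{wyh} recover the five Heston parameters from five sample moments of the returns. Their main result, Theorem~3.1, states that these sample moments are jointly asymptotically normal and gives a finite formula for each entry of the limiting covariance matrix.

The usual route to such a result is through mixing; see \citet{gjl} and \citet{sorensen}. The proof of \citet{wyh} takes this route. It quotes the $\rho$-mixing of the square-root diffusion under the Feller condition, passes to strong mixing of a hidden Markov chain and then of the returns, and applies the theorem of \citet{ibragimov}. The five diagonal entries of the covariance matrix are then summed one at a time from formulas for the lagged covariances, and the calculation of the other ten is omitted. A second route combines an ergodic theorem with a martingale central limit theorem; \citet{bps} use it when the variance is observed. In the wider setting of partially observed polynomial models, \citet{kr} prove asymptotic normality of a quasi-likelihood estimator and compute its covariance matrix.

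In this paper, we derive both the normal limit and the covariance matrix from one observation. Conditioning a polynomial in finitely many future returns on the present leaves a polynomial in the current variance, and on such polynomials the transition operator is diagonal, with eigenvalues $1,e^{-kh},e^{-2kh},\ldots$. The Poisson equation is therefore solved by dividing finitely many coefficients by $1-e^{-jkh}$. The conditional variance of the resulting martingale is again a polynomial, so the equation can be solved a second time, and this takes the place of ergodicity. Apart from the basic facts about the model recalled in Section~2.1, we need only It\^o's formula and L\'evy's continuity theorem.

The ingredients are classical, and our contribution is to combine them into a complete short proof. Preservation of polynomials by affine models is studied by \citet{ckt}, and a recursion for Heston moments appears in Appendix~B of \citet{wyh}. Polynomial eigenfunctions are used for estimation by \citet{ks} and for moments of SV models by \citet{meddahi}. The passage from the Poisson equation to a martingale is due to \citet{gl}; see also \citet{rr}. Our use of the second solution is a discrete form of the perturbed test function method of \citet{psv}. None of the results of these papers is assumed below.

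Four items in the covariance formulas printed in \citet{wyh} have to be corrected: the constants $C_4$ and $C_{51}$, a coefficient in $\sigma_{25}$, and a superscript in $\sigma_{45}$. We prove the theorem for the same statistics and the same matrix $\Sigma$, defined as a limit, with the corrected formulas.

Section~2 sets up the model and computes its conditional moments. Section~3 proves the central limit theorems for the sample moments and for the parameter estimators, and Section~4 concludes. The appendix matches our covariance formula with the printed ones.

\section{Affine Stochastic Volatility Model}

\subsection{The Heston model}

Let $k,\theta,\sigma_v>0$, $\mu\in\mathbb{R}$ and $|\rho|\le1$. The price $s(t)$ and the variance $v(t)$ satisfy
\begin{align*}
d\log s(t)&=\left(\mu-\tfrac12v(t)\right)dt+\sqrt{v(t)}\,dw^s(t),\\
dv(t)&=k(\theta-v(t))\,dt+\sigma_v\sqrt{v(t)}\,dw^v(t),
\end{align*}
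where the Wiener processes $w^s,w^v$ have correlation $\rho$ and are independent of $v(0)\ge0$. Fix a sampling interval $h>0$ and put
\[
v_n\triangleq v(nh),\qquad y_n\triangleq\log s(nh)-\log s((n-1)h),\qquad x_n\triangleq y_n-(\mu-\theta/2)h.
\]
Let $\F_n$ be generated by $v(0)$ and the Wiener processes up to time $nh$, and write $\E_n$ for conditional expectation given $\F_n$.

We use three standard facts. First, the variance equation has a pathwise unique nonnegative strong solution. Second, the gamma law with mean $\theta$ and variance $\theta\sigma_v^2/(2k)$ is invariant. For these two facts see \citet{cir} and \citet[Proposition~2.1 and Theorem~2.4(ii)]{bps}. When $v(0)$ has this gamma law, $(y_n,v_n)$ is a stationary sequence; we call this the \emph{stationary case}. Third, the coefficients have at most linear growth, so if $v(0)$ has moments of all orders, then so does the supremum of $v(t)+|\log(s(t)/s(0))|$ over any bounded interval \citep[Problem~5.3.15]{karatzas}.

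The following abbreviations are used throughout:
\begin{gather*}
q\triangleq e^{-kh},\qquad \hh\triangleq\frac{1-q}{k},\qquad \beta\triangleq\frac{\sigma_v^2}{2k},\qquad \theta_j\triangleq\theta+j\beta,\\
a\triangleq\rho\sigma_v-\beta,\qquad b\triangleq\rho\sigma_v-\beta/2.
\end{gather*}
The generator $L=k(\theta-v)\partial_v+\frac12\sigma_v^2v\partial_v^2$ satisfies $Lv^j=-jkv^j+jk\theta_{j-1}v^{j-1}$. It is thus triangular on polynomials, with distinct eigenvalues. Hence for each $j\ge0$ there is a unique monic polynomial $p_j$ of degree $j$ with $Lp_j=-jkp_j$. These rescaled Laguerre polynomials form a basis, which begins with $p_0=1$ and
\[
p_1=v-\theta,\qquad p_2=v^2-2\theta_1v+\theta\theta_1,\qquad p_3=v^3-3\theta_2v^2+3\theta_1\theta_2v-\theta\theta_1\theta_2.
\]

\subsection{Moments and covariances of returns}

Let $e_j(t)\triangleq e^{-jkt}$, let $(f*g)(t)\triangleq\int_0^tf(t-u)g(u)\,du$, and let $Dp\triangleq\rho\sigma_vvp'-\frac12p_1p$. Define linear maps $T_r$ on polynomials in $v$, depending on a time $t$, by
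\begin{equation}\label{eq:rec}
T_0p_j=e_jp_j,\qquad T_rp_j=e_j*\left[rT_{r-1}(Dp_j)+\tbinom r2T_{r-2}(vp_j)\right],\quad r\ge1.
\end{equation}
The last term is absent when $r=1$.

\begin{lemma}\label{lem}
Suppose that $v(0)$ has moments of all orders. For every polynomial $p$ and all $n,r\ge0$, with $T_r$ evaluated at $t=h$,
\[
\E_n\left[x_{n+1}^r\,p(v_{n+1})\right]=(T_rp)(v_n).
\]
\end{lemma}

\begin{proof}
By a shift of time, take $n=0$. The process $x(t)=\log(s(t)/s(0))-(\mu-\theta/2)t$ starts at $0$ and satisfies $dx=-\frac12p_1(v)\,dt+\sqrt v\,dw^s$. Since $Lp_j=-jkp_j$, It\^o's formula shows that $e^{jkt}x^rp_j(v)$ has drift
\[
e^{jkt}\left[rx^{r-1}(Dp_j)(v)+\tbinom r2x^{r-2}\,vp_j(v)\right].
\]
Its local martingale part is a martingale by the moment bound of Section~2.1. Applying $\E_0$, induction on $r$ and \eqref{eq:rec} give $\E_0[x(t)^rp_j(v(t))]=(T_rp_j)(v_0)$ for every $t$.
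\end{proof}

In particular $\E_np_j(v_{n+1})=q^jp_j(v_n)$. In the stationary case this forces $\E p_j(v_n)=0$ for $j\ge1$. \emph{The stationary mean of a polynomial in $v_n$ is therefore its coefficient of $p_0$.}

The normal limit needs nothing more. For the explicit constants we run \eqref{eq:rec} up to $r=2$. Multiplying out gives $vp_0=p_1+\theta$, $vp_1=p_2+\theta_2p_1+\theta\beta$, and
\[
Dp_0=-\tfrac12p_1,\qquad Dp_1=-\tfrac12p_2+ap_1+\theta b,\qquad Dp_2=-\tfrac12p_3+2ap_2+2\theta_1bp_1.
\]
Write $e_{ij}=e_i*e_j$ and $e_{ijl}=e_i*e_j*e_l$. Each use of \eqref{eq:rec} just adds an index, so
\begin{equation}\label{eq:table}
\begin{aligned}
T_1p_0&=-\tfrac12e_{01}p_1,\\
T_1p_1&=-\tfrac12e_{12}p_2+ae_{11}p_1+\theta be_{01},\\
T_1p_2&=-\tfrac12e_{23}p_3+2ae_{22}p_2+2\theta_1be_{12}p_1,\\
T_2p_0&=e_0*\left[-T_1p_1+e_1p_1+\theta e_0\right]\\
&=\tfrac12e_{012}p_2+(e_{01}-ae_{011})p_1+\theta(e_{00}-be_{001}),\\
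T_2p_1&=e_1*\left[-T_1p_2+2aT_1p_1+2\theta bT_1p_0+e_2p_2+\theta_2e_1p_1+\theta\beta e_0\right]\\
&=\tfrac12e_{123}p_3+(e_{12}-2ae_{122}-ae_{112})p_2\\
&\quad+(\theta_2e_{11}+2a^2e_{111}-2\theta_1be_{112}-\theta be_{011})p_1+\theta(\beta e_{01}+2abe_{011}).
\end{aligned}
\end{equation}
From now on $t=h$. Then
\[
e_{00}=h,\quad e_{01}=\hh,\quad e_{000}=\frac{h^2}2,\quad e_{001}=\frac{h-\hh}k,\quad e_{011}=\frac{\hh-hq}k,\quad e_{012}=\frac{\hh^2}2.
\]
The other values follow because raising every index by one multiplies a convolution by $q$.

The five moments of interest, taken in the stationary case, are
\[
\bg\triangleq\left(\E[y_n],\ \var(y_n),\ \cov(y_n,y_{n+1}),\ \cov(y_n,y_{n+2}),\ \cov(y_n^2,y_{n+1})\right)^\top.
\]
Since $T_1p_0$ has no $p_0$ term, $\gamma_1=(\mu-\theta/2)h$ and $x_n=y_n-\gamma_1$. Thus $\bg$ is the stationary mean of
\[
(\xi_n^1,\ldots,\xi_n^5)\triangleq\left(y_n,\ x_n^2,\ x_nx_{n+1},\ x_nx_{n+2},\ (x_n^2+2\gamma_1x_n-\gamma_2)x_{n+1}\right).
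\]
Applying Lemma~\ref{lem} to the latest return first, we get $\E_{n-1}\xi_n^l=Q_l(v_{n-1})$, where
\begin{equation}\label{eq:Q}
\begin{gathered}
Q_1=\gamma_1-\frac{\hh}2p_1,\qquad Q_2=T_2p_0,\qquad Q_3=-\frac{\hh}2T_1p_1,\qquad Q_4=qQ_3,\\
Q_5=-\frac{\hh}2\left(T_2p_1+2\gamma_1T_1p_1-\gamma_2qp_1\right).
\end{gathered}
\end{equation}
The coefficients of $p_0$ are
\begin{equation}\label{eq:gamma}
\begin{gathered}
\gamma_2=\theta(h-be_{001}),\qquad\gamma_3=-\tfrac12\theta b\hh^2,\qquad\gamma_4=q\gamma_3,\\
\gamma_5=-\tfrac12\theta\hh\left(\beta\hh+2abe_{011}+2\gamma_1b\hh\right),
\end{gathered}
\end{equation}
in agreement with Section~2.2 of \citet{wyh}.

\section{Parameter estimation}

Given $y_1,\ldots,y_N$, let $\overline y$ and $\overline{y^2}$ be the averages of the $y_n$ and of the $y_n^2$. Put $(r_1,\ldots,r_5)\triangleq(0,0,1,2,1)$, so that $\xi_n^l$ is $\F_{n+r_l}$-measurable. The vector $\hat\bg$ of sample moments has entries $\hat\gamma_1\triangleq\overline y$ and
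\begin{align*}
\hat\gamma_l&\triangleq\frac1{N-r_l}\sum_{n=1}^{N-r_l}(y_n-\overline y)(y_{n+r_l}-\overline y),\qquad l=2,3,4,\\
\hat\gamma_5&\triangleq\frac1{N-1}\sum_{n=1}^{N-1}(y_n^2-\overline{y^2})(y_{n+1}-\overline y).
\end{align*}
The symbols $\var$ and $\cov$ always refer to the stationary case. Define $\Sigma=[\sigma_{lm}]_{5\times5}$ by
\begin{equation}\label{eq:Sigma}
\sigma_{lm}\triangleq\lim_{N\to\infty}\frac1N\cov\left(\sum_{n=1}^{N-r_l}\xi_n^l,\ \sum_{n=1}^{N-r_m}\xi_n^m\right),
\end{equation}
and write $\bar p_j\triangleq p_j/(1-q^j)$ for $j\ge1$.

\begin{theorem}\label{thm:main}
The limits \eqref{eq:Sigma} exist, and for every law of $v(0)$ on $[0,\infty)$,
\[
\sqrt N(\hat\bg-\bg)\xrightarrow{d}\mathcal N(0,\Sigma).
\]
For $1\le l,m\le5$,
\begin{equation}\label{eq:entries}
\sigma_{lm}=\sum_{j=-r_m}^{r_l}\cov(\xi_n^l,\xi_{n+j}^m)+\cov\left(\xi_n^l,G_m(v_{n+r_l})\right)+\cov\left(\xi_n^m,G_l(v_{n+r_m})\right),
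\end{equation}
where $n\ge3$ is arbitrary,
\begin{gather*}
G_1=-\frac{\hh}2\bar p_1,\qquad G_2=\frac{\hh^2}4\bar p_2+\left(\hh-a\,\frac{\hh-hq}k\right)\bar p_1,\qquad G_3=\frac{q\hh^2}4\bar p_2-\frac{aqh\hh}2\bar p_1,\\
G_4=qG_3,\qquad G_5=-\frac{\hh}2\left(A_1\bar p_1+A_2\bar p_2+A_3\bar p_3\right),
\end{gather*}
and
\begin{align*}
A_1&=qh(2\beta+a^2h+2a\gamma_1)-\frac bk\left[q\theta_2(h-\hh)+\theta(\hh-hq)\right],\\
A_2&=q\left[(1-\gamma_1)\hh-\frac ak(h+\hh-2hq)\right],\qquad A_3=\frac{q\hh^2}4.
\end{align*}
In particular, $\sigma_{11}=\theta h\left(1+\sigma_v^2/(4k^2)-\rho\sigma_v/k\right)$.
\end{theorem}

\begin{proof}
Until the last paragraph, assume that $v(0)$ has moments of all orders.

\medskip\noindent\emph{Step 1: the Poisson equation.}
Let $Z_n\triangleq(x_n,x_{n+1},x_{n+2},v_{n+2})$, so that each $\xi_n^l$ is a polynomial in $Z_n$. Define a linear map $P$ on polynomials in $(u_1,u_2,u_3,v)$ by
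\[
P\left(u_1^iu_2^ju_3^r\,p(v)\right)\triangleq u_2^iu_3^j\,(T_rp)(v).
\]
Its third power sends $u_1^iu_2^ju_3^rp(v)$ to $T_iT_jT_rp$, a polynomial in $v$ alone. By Lemma~\ref{lem}, every polynomial $f$ satisfies
\[
\E_{n+2}f(Z_{n+1})=Pf(Z_n),\qquad\E_nf(Z_{n+1})=P^3f(v_n).
\]
Expand $P^3f=\sum_{j\ge0}c_jp_j$, a finite sum, and put
\[
\pi(f)\triangleq c_0,\qquad G_f\triangleq\sum_{j\ge1}c_j\bar p_j.
\]
Here $\pi(f)$ is the stationary mean of $f(Z_n)$. Since $Pp_j=q^jp_j$, we have $G_f-PG_f=P^3f-\pi(f)$. Hence
\begin{equation}\label{eq:poisson}
f-\pi(f)=F-PF\qquad\text{for the polynomial }F=f+Pf+P^2f+G_f.
\end{equation}
Moreover, for $n,i\ge0$,
\begin{equation}\label{eq:decay}
\E_nf(Z_{n+1+i})=\pi(f)+\sum_{j\ge1}c_jq^{ij}p_j(v_n).
\end{equation}
Taking $n=0$ shows that $\E f(Z_i)$ is bounded in $i$. This applies to every power of $f$, so \emph{each moment of a polynomial in $Z_n$ is bounded in $n$}.

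\medskip\noindent\emph{Step 2: the covariance matrix.}
Consider the stationary case, and take $f(Z_n)=\xi_n^m$. Then $P^3f=Q_m$, and \eqref{eq:table}--\eqref{eq:gamma} show that $G_f$ is the polynomial $G_m$ in the statement. Condition on $\F_{n+r_l}$ and sum the geometric series in \eqref{eq:decay}:
\[
\sum_{j>r_l}\cov(\xi_n^l,\xi_{n+j}^m)=\sum_{j>r_l}\cov\left(\xi_n^l,\E_{n+r_l}\xi_{n+j}^m\right)=\cov\left(\xi_n^l,G_m(v_{n+r_l})\right).
\]
The convergence is absolute. Exchanging $l$ and $m$ gives the sum over $j<-r_m$. The limit \eqref{eq:Sigma} therefore exists and is the sum of the covariances over all lags, which is \eqref{eq:entries}. For $l=m=1$, we have $G_1=-p_1/(2k)$, and $\cov(y_n,v_n)=\theta b\hh$ is the coefficient of $p_0$ in $T_1p_1$. So $\sigma_{11}=\gamma_2-\theta b\hh/k=\theta h(1-b/k)$, as stated.

\medskip\noindent\emph{Step 3: the normal limit.}
Let $f$ be any polynomial with $\pi(f)=0$, and let $F$ be as in \eqref{eq:poisson}. Put $d_n\triangleq F(Z_{n+1})-PF(Z_n)$ and $M_N\triangleq\sum_{n=1}^Nd_n$. Then
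\begin{equation}\label{eq:telescope}
U_N\triangleq\sum_{n=1}^Nf(Z_n)=M_N+F(Z_1)-F(Z_{N+1}),
\end{equation}
so $U_N-M_N$ is bounded in $L^2$. The variable $d_n$ is $\F_{n+3}$-measurable, and
\[
\E_{n+2}d_n=0,\qquad\E_{n+2}d_n^2=W(Z_n),\qquad W\triangleq P(F^2)-(PF)^2.
\]
As $W$ is a polynomial, we may apply \eqref{eq:poisson} again. With $\tau\triangleq\pi(W)$, there is a polynomial $H$ such that
\begin{equation}\label{eq:second}
W+PH=\tau+H.
\end{equation}
The number $\tau$ does not depend on the law of $v(0)$. In the stationary case $\E M_N^2=N\tau$, so $\tau=\lim_N\var(U_N)/N\ge0$.

Set $\eps=N^{-1/2}$, and let $O(\eps^3)$ denote a term whose $L^1$ norm is at most $\eps^3$ times a constant independent of $n$ and $N$. Taylor's formula, the moment bounds of Step~1 and \eqref{eq:second} give
\begin{align*}
\E_{n+2}\left[e^{\ii\eps d_n}\left(1-\tfrac{\eps^2}2H(Z_{n+1})\right)\right]
&=1-\tfrac{\eps^2}2(W+PH)(Z_n)+O(\eps^3)\\
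&=\left(1-\tfrac{\eps^2}2\tau\right)\left(1-\tfrac{\eps^2}2H(Z_n)\right)+O(\eps^3).
\end{align*}
Multiply by the $\F_{n+2}$-measurable variable $e^{\ii\eps M_{n-1}}$ and take expectations. We obtain
\[
\varphi_n=\left(1-\frac\tau{2N}\right)\varphi_{n-1}+O(N^{-3/2}),\qquad\varphi_n\triangleq\E\left[e^{\ii\eps M_n}\left(1-\tfrac{\eps^2}2H(Z_{n+1})\right)\right].
\]
Since $\varphi_0=1+O(1/N)$, iteration gives $\varphi_N\to e^{-\tau/2}$. By \eqref{eq:telescope}, $\varphi_N=\E e^{\ii\eps U_N}+O(\eps)$. Hence $\E e^{\ii U_N/\sqrt N}\to e^{-\tau/2}$.

Now let $\lambda\in\mathbb R^5$ and $f(Z_n)=\sum_l\lambda_l(\xi_n^l-\gamma_l)$. Then $\tau=\lambda^\top\Sigma\lambda$ by Step~2, and L\'evy's continuity theorem yields
\begin{equation}\label{eq:clt}
\left(\frac1{\sqrt N}\sum_{n=1}^N(\xi_n^l-\gamma_l)\right)_{1\le l\le5}\xrightarrow{d}\mathcal N(0,\Sigma).
\end{equation}

\medskip\noindent\emph{Step 4: sample centering and the initial value.}
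For $l\ge2$, the statistic $\hat\gamma_l$ is the average of $\xi_n^l$ over $n\le N-r_l$, except that its two factors are centered at sample means instead of stationary means. On expanding the product, the difference consists of three terms. Each is, up to sign, a product of two averages of $x_n$ or of $x_n^2+2\gamma_1x_n-\gamma_2$. Such an average is $O_P(N^{-1/2})$ by \eqref{eq:telescope}, because $\E M_N^2=O(N)$. Averaging over $N$ rather than $N-r_l$ indices also makes a difference of $O_P(1/N)$. Thus $\hat\gamma_l=N^{-1}\sum_{n=1}^N\xi_n^l+O_P(1/N)$, and \eqref{eq:clt} gives the claimed convergence.

In particular, the theorem holds for every deterministic $v(0)$, always with the same limit. For an arbitrary initial law, condition on $v(0)$ and apply dominated convergence to the characteristic function of $\sqrt N(\hat\bg-\bg)$.
\end{proof}

\begin{remark}
Expanding the $G_l$ in powers of $v$ turns \eqref{eq:entries} into the fifteen formulas of \citet{wyh}, with the corrections listed in the appendix. As in that paper, the entries are expressed through finitely many covariances at short lags. Each can be evaluated by \eqref{eq:rec}, since the stationary mean of $x_1^{i_1}\cdots x_n^{i_n}p(v_n)$ is the coefficient of $p_0$ in $T_{i_1}\cdots T_{i_n}p$.
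\end{remark}

We turn to the parameters. If $b=0$, then $\gamma_3=\gamma_4=0$ and $k$ cannot be read from their ratio, so assume $b\ne0$. Put $\kappa\triangleq(\hh-hq)/(k\hh)$. Using $2a=2b-\beta$, we can solve \eqref{eq:gamma} successively:
\begin{gather*}
k=\frac1h\log\frac{\gamma_3}{\gamma_4},\qquad\theta=\frac{\gamma_2}h-\frac{2(h-\hh)\gamma_3}{hk\hh^2},\qquad\mu=\frac{\gamma_1}h+\frac\theta2,\qquad b=-\frac{2\gamma_3}{\theta\hh^2},\\
\beta=\frac{\gamma_5/\gamma_3-2\gamma_1-2b\kappa}{1/b-\kappa},\qquad\sigma_v=\sqrt{2k\beta},\qquad\rho=\frac{b+\beta/2}{\sigma_v}.
\end{gather*}
Write these equations as $(k,\theta,\sigma_v,\mu,\rho)^\top=g(\bg)$. Then $g(\hat\bg)$ is the estimator in Theorem~3.2 of \citet{wyh}. Give it any fixed value where the formulas are undefined.

\begin{theorem}
Suppose that $b\ne0$, that is, $\sigma_v\ne4k\rho$. Let $J_g$ be the Jacobian of $g$ at $\bg$. For every law of $v(0)$,
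\[
\sqrt N\left(g(\hat\bg)-(k,\theta,\sigma_v,\mu,\rho)^\top\right)\xrightarrow{d}\mathcal N(0,J_g\Sigma J_g^\top).
\]
\end{theorem}

\begin{proof}
We have $0<\kappa<1/k$ and $b=k\rho^2-(\sigma_v-2k\rho)^2/(4k)\le k$, so $1/b-\kappa\ne0$. The other denominators are nonzero, and the arguments of the logarithm and the square root are positive. Hence $g$ is smooth near $\bg$, and Theorem~\ref{thm:main} gives
\[
\sqrt N\left(g(\hat\bg)-g(\bg)\right)=J_g\sqrt N(\hat\bg-\bg)+o_P(1)\xrightarrow{d}\mathcal N(0,J_g\Sigma J_g^\top).\qedhere
\]
\end{proof}

\section{Conclusion}

The central limit theorem for the Heston moment estimators reduces to the polynomial identity \eqref{eq:poisson}. Its first use turns a sum of polynomial statistics into a martingale, and the polynomial $G_f$ that appears in it sums the tails of all the covariance series. Its second use removes the random part of the conditional variance. The long-run behavior of the variance enters only through the eigenvalues $e^{-jkh}$, which is why neither the Feller condition nor a stationary start is needed.

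\appendix
\section*{Appendix: The constants $C_y$, $C$, $C_2$, $C_3$, $C_4$, $C_{51}$, $C_{52}$, $C_{53}$}

This appendix translates Theorem~\ref{thm:main} into the notation of \citet{wyh}. It is not used in the proofs. Their variables $(y_n,z_n^1,\ldots,z_n^4)$ are our $(\xi_n^1,\ldots,\xi_n^5)$. Up to additive constants, which do not affect covariances,
\begin{gather*}
G_1=C_yv,\qquad G_2=C_2v+Cv^2,\qquad G_3=C_3v+qCv^2,\\
G_4=C_4v+q^2Cv^2,\qquad G_5=C_{51}v+C_{52}v^2+C_{53}v^3,
\end{gather*}
where
\begin{gather*}
C_y=-\frac1{2k},\qquad C=\frac{\hh^2}{4(1-q^2)},\qquad C_2=\frac1k-\frac{a(\hh-hq)}{k(1-q)}-2\theta_1C,\\
C_3=-\frac{aqh}{2k}-2q\theta_1C,\qquad C_4=qC_3,\\
C_{51}=-\frac{\hh}2\left[\frac{A_1}{1-q}-\frac{2\theta_1A_2}{1-q^2}+\frac{3\theta_1\theta_2A_3}{1-q^3}\right],\\
C_{52}=-\frac{\hh}2\left[\frac{A_2}{1-q^2}-\frac{3\theta_2A_3}{1-q^3}\right],\qquad C_{53}=-\frac{\hh A_3}{2(1-q^3)}.
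\end{gather*}
The constants $C_y,C,C_2,C_3,C_{52},C_{53}$ equal those in their Appendix~C. For the last two, note that their auxiliary constants simplify to $F_1=\hh A_3/2$, $F_4=3\theta_2F_1$ and $F_5=-\hh A_2/2$. Substituting into \eqref{eq:entries} gives the printed formulas term by term, with four exceptions.

\begin{enumerate}
\item The second term of the printed $C_4$ lacks a factor $q^2$, so the printed value is $qC_3-\theta_1\hh^2/2$. Since $\cov(y_n,v_n)=\theta b\hh$, the printed $\sigma_{14}$ differs from the limit \eqref{eq:Sigma} by $-\theta\theta_1b\hh^3/2$. The uncorrected formula is therefore false whenever $b\ne0$.

\item The printed $C_{51}$ must be replaced by the value above. To see that the two differ, let $\sigma_v\to0$ and then $h\to\infty$. All three $A_j$ tend to $0$, and so does our $C_{51}$. The printed $F_7$ and $F_8$ tend to $0$, while the printed $F_6$, and with it the printed $C_{51}$, tends to $3\theta^2/(2k^3)$.

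\item In $\sigma_{25}$, the coefficient of $\cov(v_{n+1}^2,z_n^4)$ is $C$ rather than $C_3$.

\item In $\sigma_{45}$, the terms with coefficients $C_{51},C_{52},C_{53}$ involve $z_n^3$ rather than $z_n^2$.
\end{enumerate}

\end{document}
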